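# AN ELEMENTARY PROOF OF HÖLDER STABILITY FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

Convex two-stage programs with complete linear recourse and an integrable random right-hand side are considered. Römisch and Schultz showed that if the solution set is nonempty and bounded, and the expected recourse is strongly convex near the optimal tenders, then these tenders are Hölder stable with exponent $1/2$ in the $L_1$-Wasserstein metric. A short proof is given that uses one level set and no perturbation theory. It yields the best possible Hölder constant and range of validity. Two further short arguments recover the Hausdorff estimate for linear costs and polyhedral constraints, and the strong convexity of the expected recourse when the dual feasible set is full-dimensional and the density has a positive local lower bound.

**1. Introduction.** This paper gives a simpler proof of the central theorem of Römisch and Schultz [11]. That theorem concerns the program

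$$(1.1)\qquad P(\mu)\qquad \min\{G_\mu(x):x\in C\},\qquad G_\mu(x):=g(x)+Q_\mu(Ax),$$

in which

$$(1.2)\qquad Q_\mu(t):=\int_{\mathbb R^s}h(z-t)\,\mu(dz),$$

$$(1.3)\qquad h(t):=\min\{q^Ty:Wy=t,\ y\ge0\}.$$

Here $g:\mathbb R^m\to\mathbb R$ is convex and $C\subset\mathbb R^m$ is nonempty, closed and convex. The matrices $A$ and $W$ have sizes $s\times m$ and $s\times n$, the vector $q$ lies in $\mathbb R^n$, and $\mu$ is a Borel probability measure on $\mathbb R^s$. We write $\psi(\mu)$ for the solution set of $P(\mu)$, and call the points of $A\psi(\mu)$ optimal tenders. The standing hypotheses are those of [11]:

(A1) $W(\mathbb R^n_+)=\mathbb R^s$.

(A2) The dual feasible set $\{u\in\mathbb R^s:W^Tu\le q\}$ is nonempty.

(A3) $\mu$ has a finite first moment.

Suppose that $\psi(\mu)$ is nonempty and bounded, and that $Q_\mu$ is strongly convex on an open convex set containing $A\psi(\mu)$. Theorem 2.2 of [11] then states that the optimal tender is unique, that $P(\nu)$ is solvable when $\nu$ is close to $\mu$ in the Wasserstein metric $\mathbf W_1$, and that the optimal tenders move by $O(\mathbf W_1(\mu,\nu)^{1/2})$.

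The proof in [11] has two stages. First the program is truncated to a compact set. An estimate for optimal values and Berge's stability theory then show that perturbed solutions exist and stay near $\psi(\mu)$. In the second stage, quadratic growth is applied to these solutions. The general theory in [8], [10] likewise combines the stability of localized problems with a growth function. Shapiro [14] obtained upper Lipschitz estimates by comparing increments of the objectives (see also [1, Proposition 4.32]), and persistence of solutions in that setting was established in [12]. The passage from quadratic growth to a square-root bound is short and well known. However, as in the recent version [2, Theorem 2], it presupposes that perturbed solutions exist and lie in the region of growth.

In §2 we remove the first stage. We study all feasible points that are at least as good for $P(\nu)$ as a fixed solution of $P(\mu)$. This set is convex, and it is nonempty before anything is known about $\psi(\nu)$. Subadditivity of $h$ gives one inequality on it, from which existence, uniqueness of the tender and the Hölder estimate all follow. The comparison of increments is borrowed from [14]. Confining minimizers by convexity is also a familiar device: its closest form known to us is Lemma 2 of Hjort and Pollard [6], which assumes a unique unperturbed minimizer. Our contribution is to arrange these ideas into a direct proof of the full theorem, with sharp constants.

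The rest of the paper treats two companion results, neither of which is needed for the main proof. At the end of §2, an exchange argument gives the Hausdorff estimate [11, Theorem 2.4] for linear $g$ and polyhedral $C$. In §3, a computation in one variable gives the sufficient conditions for strong convexity found in [11, Theorem 3.4] and [13, Theorem 2.2].

**2. Stability of tenders and solution sets.** Let $M_1$ be the set of Borel probability measures on $\mathbb R^s$ with finite first moment, and let $\|\cdot\|$ be the Euclidean norm. For $\mu,\nu\in M_1$,

$$\mathbf W_1(\mu,\nu):=\inf_\eta\int\|z-z'\|\,\eta(dz\times dz'),$$

where $\eta$ ranges over the couplings of $\mu$ and $\nu$, that is, the probability measures with these marginals. A function $Q$ is strongly convex with constant $\kappa>0$ on a convex set $U$ if

$$Q((1-\lambda)t+\lambda t')\le(1-\lambda)Q(t)+\lambda Q(t')-\kappa\lambda(1-\lambda)\|t-t'\|^2$$

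for all $t,t'\in U$ and $\lambda\in[0,1]$.

The linear program (1.3) is feasible by (A1), and it is bounded below by $u^Tt$ for any $u$ as in (A2). Hence $h$ is finite and $h(0)=0$. Adding and scaling feasible points gives

$$(2.1)\qquad h(t+t')\le h(t)+h(t'),\qquad h(\lambda t)=\lambda h(t)\quad(\lambda\ge0).$$

Thus $h$ is convex, continuous and of at most linear growth. For each $\nu\in M_1$, the function $G_\nu$ is therefore finite and convex, and so continuous. We put

$$D:=\max_{\|e\|=1}\,\bigl(h(e)+h(-e)\bigr)\ge0.$$

THEOREM 2.1. *Let (A1)–(A3) hold, let $\psi(\mu)$ be nonempty and bounded, and let $Q_\mu$ be strongly convex with constant $\kappa$ on an open convex set $U\supset A\psi(\mu)$. Choose $x_*\in\psi(\mu)$ and $\rho>0$ such that $U$ contains the open ball of radius $\rho$ about $Ax_*$. Then $A\psi(\mu)=\{Ax_*\}$, the set $\psi(\nu)$ is nonempty for every $\nu\in M_1$, and*

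$$(2.2)\qquad \sup_{x\in\psi(\nu)}\|Ax-Ax_*\|\le\Bigl(\frac D\kappa\,\mathbf W_1(\mu,\nu)\Bigr)^{1/2}\qquad\text{if }\ D\,\mathbf W_1(\mu,\nu)<\kappa\rho^2.$$

PROOF. Fix $\nu\in M_1$ and put

$$\varepsilon:=D\,\mathbf W_1(\mu,\nu),\qquad S:=\{x\in C:G_\nu(x)\le G_\nu(x_*)\}.$$

The set $S$ is closed and convex and contains $x_*$. The minimizers of $G_\nu$ on $S$ are exactly the points of $\psi(\nu)$.

For $x\in S$, let $f(z):=h(z-Ax)-h(z-Ax_*)$. By (2.1),

$$f(z)-f(z')\le h(z-z')+h(z'-z)\le D\|z-z'\|.$$

Integrating against couplings and taking the infimum, we get $[G_\mu(x)-G_\mu(x_*)]-[G_\nu(x)-G_\nu(x_*)]\le\varepsilon$. Hence

$$(2.3)\qquad G_\mu(x)\le G_\mu(x_*)+\varepsilon\qquad\text{for all }x\in S.$$

*Existence.* Suppose that $x_k\in S$ and $r_k:=\|x_k-x_*\|\to\infty$, and take $R>\operatorname{diam}\psi(\mu)$. For large $k$ the points $x_*+(R/r_k)(x_k-x_*)$ lie in $C$. By convexity and (2.3), their $G_\mu$-values are at most $G_\mu(x_*)+R\varepsilon/r_k$. They therefore cluster at a point of $\psi(\mu)$ at distance $R$ from $x_*$, which is impossible. So $S$ is compact and $\psi(\nu)\ne\emptyset$.

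*The estimate.* Write $d(x):=\|Ax-Ax_*\|$. Let $x\in S$ with $d(x)<\rho$, and let $0<\lambda<1$. Optimality of $x_*$, convexity of $g$, strong convexity of $Q_\mu$ and (2.3) give

$$0\le G_\mu(x_*+\lambda(x-x_*))-G_\mu(x_*)\le\lambda\varepsilon-\kappa\lambda(1-\lambda)\,d(x)^2.$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$, we find $d(x)\le(\varepsilon/\kappa)^{1/2}$. Since $S$ is convex, $d(S)$ is an interval containing $0$, and we have just shown that it has no point strictly between $(\varepsilon/\kappa)^{1/2}$ and $\rho$ when $\varepsilon<\kappa\rho^2$. In that case $d\le(\varepsilon/\kappa)^{1/2}$ on all of $S$, which proves (2.2). Taking $\nu=\mu$ gives $A\psi(\mu)=\{Ax_*\}$. $\square$

REMARK 2.2. Theorem 2.1 has exactly the hypotheses of [11, Theorem 2.2]. It gives the bound $L\,\mathbf W_1(\mu,\nu)^{1/2}$ for $\mathbf W_1(\mu,\nu)<\delta$ asserted there, with any positive $L$ and $\delta$ satisfying $\kappa L^2\ge D$ and $D\delta\le\kappa\rho^2$. The proof needs no truncated program, no estimate for optimal values, no semicontinuity theorem for $\psi$, and no piecewise linear description of $h$.

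A one-sided variant of [11, Example 2.3] shows that neither the factor $D/\kappa$ nor the threshold $\kappa\rho^2$ in (2.2) can be improved in general.

EXAMPLE 2.3. Take $m=s=1$, $A=1$, $g=0$, $C=\mathbb R$, $W=(1,-1)$ and $q=(1,1)^T$. Then $h(t)=|t|$, $D=2$, and $\psi(\nu)$ is the set of medians of $\nu$. Let $\mu$ be uniform on $U=(-\frac12,\frac12)$. On $U$ we have $Q_\mu(t)=t^2+\frac14$, so we may take $x_*=0$, $\kappa=1$ and $\rho=\frac12$.

For $a>0$, form $\nu_a$ by moving the mass that $\mu$ has in $(0,a)$ to the point $a$. Then $\psi(\nu_a)=[0,a]$. This transport is optimal, because its cost equals the difference of the means, which is a lower bound for every coupling. Thus

$$D\,\mathbf W_1(\mu,\nu_a)=2\int_0^{\min\{a,1/2\}}(a-z)\,dz=\begin{cases}a^2,&a\le\frac12,\\[2pt] a-\frac14,&a>\frac12.\end{cases}$$

For $a<\frac12$, equality holds in (2.2). For $a>\frac12$ we have $a^2>a-\frac14$, so the inequality fails for this family as soon as $D\,\mathbf W_1(\mu,\nu_a)>\kappa\rho^2$. $\square$

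For linear $g$ and polyhedral $C$, the step from tenders to solution sets is made in [11] by a projection, Hoffman's theorem and a separate estimate for the first-stage costs. We use instead the cone decomposition from the proximity proofs of Cook, Gerards, Schrijver and Tardos [5]. The resulting lemma is a form of the known Lipschitz dependence of the solutions of a linear program on its right-hand side (cf. [5], [7]). Its only outside ingredient is the Minkowski–Weyl theorem: a cone defined by finitely many homogeneous linear inequalities is the set of nonnegative combinations of finitely many vectors [9, Theorem 19.1].

LEMMA 2.4. *Let (A1) and (A2) hold, and let $g(x)=c^Tx$ and $C=\{x:Bx\le b\}$. There is a constant $H$, depending only on $A$ and $B$, such that*

$$\max\{\operatorname{dist}(x,\psi(\nu)),\ \operatorname{dist}(x',\psi(\mu))\}\le H\|Ax'-Ax\|$$

*for all $\mu,\nu\in M_1$, $x\in\psi(\mu)$ and $x'\in\psi(\nu)$.*

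PROOF. As $O$ and $O'$ run through the closed orthants, the finitely many cones $\{p:Ap\in O,\ Bp\in O'\}$ cover $\mathbb R^m$. Fix a finite set of generators for each cone. Choose $H_0>0$ such that $\|p\|\le H_0\|Ap\|_1$ for every generator $p$ with $Ap\ne0$.

Express $x'-x$ as a nonnegative combination of the generators of one cone. Write $x'-x=v+w$, where $v$ collects the terms whose generators lie in $\ker A$ and $w$ collects the others. The norm $\|\cdot\|_1$ is additive on each orthant, so

$$\|w\|\le H_0\|Aw\|_1\le H_0\sqrt s\,\|Ax'-Ax\|.$$

Since $Bv$ and $Bw$ lie in a common orthant, each component of $B(x+v)$ and of $B(x+w)$ lies between the corresponding components of $Bx$ and $Bx'$. Hence $x+v$ and $x'-v=x+w$ belong to $C$. As $Av=0$,

$$G_\mu(x+v)=G_\mu(x)+c^Tv,\qquad G_\nu(x'-v)=G_\nu(x')-c^Tv.$$

Optimality of $x$ and $x'$ forces $c^Tv=0$. Therefore $x+v\in\psi(\mu)$ and $x'-v\in\psi(\nu)$. These points are at distance $\|w\|$ from $x'$ and $x$, respectively, so $H:=H_0\sqrt s$ suffices. $\square$

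THEOREM 2.5. *In the situation of Theorem 2.1, let $g$ be linear and $C$ polyhedral, and take $H$ from Lemma 2.4. Then the Hausdorff distance of the solution sets satisfies*

$$d_H(\psi(\mu),\psi(\nu))\le H\Bigl(\frac D\kappa\,\mathbf W_1(\mu,\nu)\Bigr)^{1/2}$$

*for every $\nu\in M_1$ with $D\,\mathbf W_1(\mu,\nu)<\kappa\rho^2$.*

PROOF. By Theorem 2.1, both sets are nonempty and $Ax=Ax_*$ for all $x\in\psi(\mu)$. Apply Lemma 2.4 and (2.2) to each pair $x\in\psi(\mu)$, $x'\in\psi(\nu)$. $\square$

**3. Strong convexity.** We turn to the verification of the hypothesis on $Q_\mu$. In [11] this is done for two classes of recourse matrices, by means of generalized derivatives of $\nabla Q_\mu$. Schultz [13] treated all complete recourse matrices for which $W^Tu<q$ is solvable, using the cones on which $h$ is linear (see [3, §3] for an account). Claus and Spürkel [4] gave a constant of strong convexity in terms of the thickness of the dual feasible set. We show that (2.1) is enough for a result of this kind. Put

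$$\omega:=\min_{\|e\|=1}\,\bigl(h(e)+h(-e)\bigr).$$

By linear programming duality, $D$ and $\omega$ are the diameter and the thickness (minimal width) of the dual feasible set. In particular, $\omega>0$ means that this set is full-dimensional. Let $\beta_k$ denote the volume of the unit ball of $\mathbb R^k$, with $\beta_0=1$.

THEOREM 3.1. *Let (A1)–(A3) hold, let $\omega>0$, and let $V\subset\mathbb R^s$ be convex. Assume that there are $r,\sigma>0$ such that $\mu(E)\ge r\operatorname{vol}(E)$ for all Borel sets $E\subset\{z:\operatorname{dist}(z,V)<2\sigma\}$. Then $Q_\mu$ is strongly convex on $V$ with constant*

$$\kappa=\frac{r\omega}{4}\,\beta_{s-1}\Bigl(\frac{\omega\sigma}{4D}\Bigr)^{s-1}.$$

PROOF. Let $t$ and $t+\ell e$ belong to $V$, where $\|e\|=1$ and $\ell>0$. It suffices to show that $\tau\mapsto Q_\mu(t+\tau e)-\kappa\tau^2$ is convex on $[0,\ell]$.

Put $a:=\omega\sigma/(4D)\le\sigma/4$ and $N:=\{w:w\perp e,\ \|w\|\le a\}$. Every point of the cylinder

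$$Z:=\{t+w+\xi e:\ w\in N,\ -\sigma\le\xi\le\ell+\sigma\}$$

is at distance less than $2\sigma$ from $V$. Hence $\mu-r\operatorname{vol}|_Z$ is a nonnegative measure, and its contribution to (1.2) is convex. By Fubini's theorem, the contribution of $r\operatorname{vol}|_Z$ to $Q_\mu(t+\tau e)$ is $r\int_NJ_w(\tau)\,dw$, where

$$J_w(\tau):=\int_{-\sigma-\tau}^{\ell+\sigma-\tau}p_w(\xi)\,d\xi,\qquad p_w(\xi):=h(w+\xi e).$$

(For $s=1$, integration over $N$ means evaluation at $w=0$.)

The function $p_w$ is finite and convex. So $J_w'(\tau)=p_w(-\sigma-\tau)-p_w(\ell+\sigma-\tau)$ is Lipschitz on $[0,\ell]$, and for almost all $\tau\in[0,\ell]$, monotonicity of slopes gives

$$J_w''(\tau)=p_w'(\ell+\sigma-\tau)-p_w'(-\sigma-\tau)\ge\frac{p_w(\sigma)+p_w(-\sigma)-2p_w(0)}{\sigma}.$$

By (2.1), $p_w(\pm\sigma)\ge\sigma h(\pm e)-h(-w)$. The numerator is therefore at least

$$\sigma\omega-2\bigl(h(w)+h(-w)\bigr)\ge\sigma\omega-2Da=\sigma\omega/2.$$

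Thus $J_w(\tau)-(\omega/4)\tau^2$ is convex on $[0,\ell]$. Integrating over $N$, which has measure $\beta_{s-1}a^{s-1}$, and multiplying by $r$ completes the proof. $\square$

REMARK 3.2. The sum of optimal solutions of (1.3) for $t=e$ and $t=-e$ is a nonzero vector $y\ge0$ with $Wy=0$. Hence $\omega>0$ whenever $q^Ty>0$ for all such $y$. Under (A1) and (A2), this holds in each of the following cases.

(i) Some $u$ satisfies $W^Tu<q$ componentwise. Then $q^Ty>u^TWy=0$.

(ii) $W$ has $s+1$ columns and $q\notin\operatorname{im}W^T$. Then $y$ spans $\ker W$, so $q^Ty\ne0$, while (A2) gives $q^Ty\ge0$.

(iii) $W=(T,-T)$ with $T$ nonsingular, and $q=(q^+,q^-)$ with $q^++q^->0$ componentwise. Then $y=(y_0,y_0)$ and $q^Ty=(q^++q^-)^Ty_0>0$. In this case (A1) is automatic, and (A2) holds with the solution $u$ of $T^Tu=q^+$.

Case (i) gives Schultz's theorem [13, Theorem 2.2]. If $V$ is compact and $\mu$ has a density that is at least $r$ on an open set containing $V$, then a suitable $\sigma$ exists. Cases (ii) and (iii) therefore give [11, Theorem 3.4], without the Lipschitz condition on probabilities of translated cones assumed there. The abstract criterion [11, Theorem 3.1] is neither used nor reproved here.
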